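# Online Learning of Group-Stable Coalitions: Perfect Graphs and the Rate $T^{4/7}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Wooldridge study how to learn group-stable partitions from noisy feedback. They measure regret only on games that have a stable partition, and their regret bounds require a positive stability margin. We ask for the best regret over $T$ rounds without a margin assumption, and find that the promise of existence produces an unusual answer. In their model, take the six-agent game they use to show non-existence, and let two of its utilities be unknown within given intervals. The minimax regret for exact $k$-strong Nash stability is then $\tilde\Theta(T^{4/7})$, for every $k\ge2$ and under both of their feedback models. We then classify all families of admissible coalitions, for core stability with arbitrary bounded utilities and coalition-level feedback. Every fixed nonempty family has minimax regret $\tilde\Theta(T^{1/2})$, $\tilde\Theta(T^{4/7})$ or $\tilde\Theta(T^{2/3})$. The first rate holds exactly when the family is a normal hypergraph, and an ordinal criterion separates the other two. In particular, the stable roommates problem has exponent $1/2$ with two agents, $4/7$ with three or four, and $2/3$ with five or more.

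## 1 Introduction

Each week, a coach chooses two of three players for a doubles match and hears a noisy account of how each liked it. She wants a team that no two players would abandon for each other. If the players' preferences run in a cycle, there is no such team. Suppose, however, that she is judged only when one exists. Evidence against two teams is then evidence for the third, so she can be confident in a team without checking it directly.

This is how performance is measured in the model of Cohen and Wooldridge [11]. A learner repeatedly partitions agents, and its regret is the cumulative instability of its partitions, *conditional on the existence of a stable partition*. For a fixed number of agents, their algorithm has regret $O(\log T/\Delta_\star^2)$ when some partition is stable with margin $\Delta_\star$. This bound says nothing once the margin falls to $T^{-1/2}$.

In two-sided markets, where stable outcomes always exist, optimism gives regret $\tilde O(\sqrt T)$ without any margin [13]. We ask how far the guarantees for group stability can be improved in this direction.

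**Our Contributions.** In Section 3, we work in the model of [11], with symmetric additive utilities and exact $k$-strong Nash stability for $k\ge2$. We exhibit a two-parameter class of six-agent games with minimax regret $\tilde\Theta(T^{4/7})$. Thus no learner achieves $\tilde O(\sqrt T)$, even if it knows all but two utilities and never has to declare existence.

In Section 4, we show that this exponent is one of exactly three in a general setting. We fix any family of admissible coalitions, allow arbitrary bounded utilities for them, and consider core stability.

- The exponent is $1/2$ exactly when the family is *normal*. For coalitions of size two, this means that the admissible pairs form a bipartite graph.
- Every other family has exponent $2/3$ if it has a *blind spot* (Definition 3), and $4/7$ otherwise.
- We determine the exponent for all odd cycles, and for all families given by a cap on coalition size.
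- The middle exponent comes from conditioning on existence. If regret is instead measured on all games, against the least unstable partition, every non-normal family has exponent $2/3$.

**Related Work.** The closest works are [11] and that of Jagadeesan et al. [13]. Our $\sqrt T$ upper bound is the optimism argument of [13], combined with a known existence theorem. Other work on learning stable matchings gives instance-dependent bounds for two-sided markets [4].

Finite partial monitoring games have exponent $0$, $1/2$, $2/3$ or $1$ [3], as do finite-action linear ones with a convex parameter set [15]. These classifications do not apply here: the games with a stable partition form a non-convex set. Lattimore [16] constructed a partial monitoring game with exponent $4/7$ under Rustichini's regret. It has both costly exploratory actions and actions that are nearly optimal only in part of the parameter space, as do our examples. The phase lengths of our algorithm are those of three-batch bandits [18], although we impose no batch constraint.

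The connection between normal hypergraphs and the *existence* of stable outcomes is classical [1, 8, 14], as is the use of cyclic orientations of odd holes and antiholes to rule existence out [7]. Our contribution is to connect this structure to the rate of learning.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of agents, and let $\pi(i)$ be the coalition of agent $i$ in a partition $\pi$. We write $123$ for $\{1,2,3\}$, and so on. We consider two kinds of games.

**Additive games.** As in [11], each pair has a mutual utility $v_{ij}=v_{ji}$, and $u_i(S)=\sum_{j\in S\setminus\{i\}}v_{ij}$. In a *deviation* by a nonempty group $C$, its members leave their coalitions and join existing or new ones, so that each member's coalition changes. The *loss* of $\pi$ is
$$\ell(\pi,u)=\max_{|C|\le k,\ \pi'}\Big(\min_{i\in C}\big[u_i(\pi'(i))-u_i(\pi(i))\big]\Big)^+,$$
where $\pi'$ ranges over the outcomes of deviations by $C$. It vanishes exactly when $\pi$ is $k$-strongly Nash stable.

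**Games on a coalition family.** Let $\mathcal F$ be a known family of $m\ge1$ coalitions, each of size at least two. Partitions may use only singletons and members of $\mathcal F$. A *profile* $u$ specifies a number $u_i(S)$ for all $i\in S\in\mathcal F$, and $u_i(\{i\})=0$. A singleton or member of $\mathcal F$ *blocks* $\pi$ if all its members strictly prefer it to their coalitions in $\pi$. The loss is
$$\ell(\pi,u)=\max_{S}\Big(\min_{i\in S}\big[u_i(S)-u_i(\pi(i))\big]\Big)^+,$$
where $S$ ranges over singletons and members of $\mathcal F$. It vanishes exactly when $\pi$ is core stable, and
$$|\ell(\pi,u)-\ell(\pi,w)|\le2\|u-w\|_\infty.\tag{1}$$

In both models, a partition is *stable* if its loss is zero, and a game is *solvable* if it has a stable partition.

**Feedback and regret.** At round $t$, the learner forms a partition $\pi^t$. Under *coalition-level feedback*, it observes $u_i(\pi^t(i))$ plus noise for every agent $i$. In additive games we also consider *semi-bandit feedback*, which reveals $v_{ij}$ plus noise for every pair sharing a coalition.

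The noises are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Our upper bounds need only that they are centered and $\sigma^2$-subgaussian. We let the learner know $T$; the doubling trick removes this assumption.

**Definition 1 (Minimax Regret).** The minimax regret of a class of games is
$$\mathcal R_T^*=\inf_{\text{learner}}\ \sup_{u\text{ solvable}}\ \mathbb E\sum_{t=1}^T\ell(\pi^t,u),$$
where $u$ ranges over the class. For a family $\mathcal F$, the class consists of all profiles with entries in $[-1,1]$.

For additive games, this is the worst case of the $(0,k)$-strong Nash regret of [11]. We write $\tilde\Theta(T^\alpha)$ for a quantity that is $\Omega(T^\alpha)$ and $O(T^\alpha\sqrt{\log T})$, with the class and $\sigma$ fixed.

**Definition 2 (Normal Family [5, 17]).** A family is *normal* if its intersection graph is perfect and it has the Helly property, that is, every pairwise intersecting subfamily has a common agent.

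Subfamilies of normal families are normal. A family of pairs is normal exactly when it forms a bipartite graph. We use two known results.

**Fact 1 ([1, 17, 19]; see [6, Section 2.2]).** *Every profile on a normal family is solvable.*

This is usually stated for strict preferences, with every coalition preferred to being alone. To reduce to that case, delete the coalitions in which some member has utility at most zero, and break ties.

**Fact 2 (Strong Perfect Graph Theorem [10]).** *A minimal imperfect graph is an odd cycle of length at least five or the complement of one.*

## 3 A Six-Agent Additive Game with Rate $T^{4/7}$

For $a\in[0,1]$ and $b\in[0,2]$, let $G(a,b)$ be the additive game with
$$v_{12}=v_{34}=v_{56}=6,\qquad v_{16}=v_{23}=v_{45}=5,$$
$$v_{13}=4,\qquad v_{35}=3+a,\qquad v_{15}=2+b,$$
and all other utilities equal to $-33$. The game $G(1,2)$ is the example of Aziz et al. [2] used in Observation 1 of [11]. Only two partitions matter:
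$$P=\{123,\,56,\,4\},\qquad Q=\{345,\,12,\,6\}.$$

**Lemma 3.1.** *For every $k\ge2$, in $G(a,b)$ the loss of $P$ is $a$, the loss of $Q$ is $(b-a)^+$, and every other partition has loss at least $1$.*

Hence $G(a,b)$ is solvable exactly when $a=0$ or $b\le a$.

**Theorem 3.2 (Additive Games).** *For every $k\ge2$, under either feedback model, the class of games $G(a,b)$ has $\mathcal R^*_T=\tilde\Theta(T^{4/7})$.*

*Proof sketch.* The learner must distinguish $G(0,\eta)$ from $G(\delta,0)$. Forming $P$ reveals nothing. Forming $Q$ reveals only $a$, and separates the games at total cost about $\eta/\delta^2$. Other partitions separate them at total cost at least of order $1/\eta^2$. Failing to separate them costs $T\delta$. These costs agree when $\eta=T^{-2/7}$ and $\delta=T^{-3/7}$. Conversely, a rough estimate either shows that $Q$ is unstable, in which case $P$ is stable, or shows that $Q$ is a cheap way to measure $a$. Both results are proved in Appendix B.

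The lower bound does not depend on the margins being exactly zero. Given a stable partition, raise the utilities inside its coalitions by $\tau>0$ and lower all others by $\tau$. Every deviator's gain falls by at least $\tau$, so the partition now has margin at least $\tau$. For a fixed learner and horizon, expected regret is continuous in the utilities. The bound therefore also holds over positive-margin games arbitrarily close to this class.

## 4 Three Rates for Coalition Families

A profile $w$ *refines* a profile $z$ if $z_i(S)<z_i(S')$ always implies $w_i(S)<w_i(S')$, where singletons are included among the coalitions compared. A coalition of $\mathcal F$ is *visible* under $z$ if it belongs to a partition that is stable for $z$, and *hidden* otherwise.

A coalition that blocks under $z$ also blocks under every refinement. Consequently:

> (R) A partition that is stable for a refinement of $z$ is stable for $z$, and so contains no hidden coalition.

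**Definition 3 (Blind Spot).** A *blind spot* of $\mathcal F$ is a profile $z$ together with a set $\mathcal W$ of solvable refinements of $z$ that agree on all visible coalitions but have no common stable partition.

The profiles in this definition may have arbitrary real entries. Since there are finitely many partitions, we may take $\mathcal W$ finite.

**Theorem 4.1 (Trichotomy).** *For core stability on a family $\mathcal F$ under coalition-level feedback, exactly one of the following holds.*

- *(a) $\mathcal F$ is normal, and $\mathcal R_T^*=\tilde\Theta(T^{1/2})$.*
- *(b) $\mathcal F$ is not normal and has no blind spot, and $\mathcal R_T^*=\tilde\Theta(T^{4/7})$.*
- *(c) $\mathcal F$ has a blind spot, and $\mathcal R_T^*=\tilde\Theta(T^{2/3})$.*

Algorithm 1 attains the rate in (b). Let $\rho(s)=\sigma\sqrt{2\log(2nmT^2)/s}$. For a finite union $I$ of closed intervals, define the *flattening map*
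$$\varphi_I(x)=\int_0^x\mathbb 1\{y\notin I\}\,dy.$$
This map is nondecreasing, fixes $0$, and is constant on each interval of $I$. It moves each point by at most the total length of $I$.

---

**Algorithm 1** Survey, Refine and Commit (stopped after $T$ rounds)

**Parameters:** $s_1=\lceil T^{4/7}\rceil$, $s_2=4m^2\lceil T^{6/7}\rceil$, $\eta=\rho(s_1)$, $\delta=\rho(s_2)$.

1. Form each $S\in\mathcal F$ for $s_1$ rounds, with all other agents alone. Let $\hat u$ be the profile of empirical means.
2. Let $I_i$ be the union of the intervals of radius $2\eta$ around $0$ and around the values $\hat u_i(S)$. Set $z_i(S)=\varphi_{I_i}(\hat u_i(S))$.
3. For each $S$ visible under $z$, form for $s_2$ rounds a partition that contains $S$ and is stable for $z$. Let $\tilde u_i(S)$ be the mean of the first $s_2$ reports of $i$ in $S$.
4. Let $\mathcal P$ be the set of *solvable* profiles that are within $\eta$ of $\hat u$ everywhere, and within $\delta$ of $\tilde u$ on visible coalitions.
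5. In all remaining rounds, form a partition minimizing $\sup_{w\in\mathcal P}\ell(\pi,w)$, or any partition if $\mathcal P$ is empty.

---

*Proof sketch.* On a normal family, the profile of upper confidence bounds is always solvable, so optimism works. On any other family, Fact 2 yields a ring of coalitions in which we reproduce the three costs of Theorem 3.2.

At a blind spot, the information needed to choose a partition is available only at constant loss per round, which forces regret $T^{2/3}$. Without one, measuring the visible coalitions is enough to choose a partition, and line 3 measures them at loss $O(m\eta)$ per round. The full proof is in Appendix C.

**Theorem 4.2 (Explicit Families).** *The edge set of any odd cycle falls under case (b). For $2\le k\le n$, the family of all coalitions with between $2$ and $k$ members falls under case (a) if $n=2$, under case (b) if $(n,k)\in\{(3,2),(4,2)\}$, and under case (c) otherwise.*

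Finally, define the *minimax excess regret* by replacing $\ell(\pi,u)$ with $\ell(\pi,u)-\min_{\pi'}\ell(\pi',u)$ in Definition 1, and taking the supremum over all games in the class.

**Proposition 4.3 (Removing the Promise).** *The minimax excess regret is $\tilde\Theta(T^{1/2})$ for normal families and $\tilde\Theta(T^{2/3})$ for all other families.*

Both statements are proved in Appendix D.

## 5 Conclusions, Limitations, and Future Work

For core stability on a coalition family, square-root regret is attainable exactly when every game is solvable. When existence can fail, the promise that it holds never restores that rate. The promise improves the exponent from $2/3$ to $4/7$ exactly when there is no blind spot.

Our rates concern exact stability and are tight in $T$ up to a factor $\sqrt{\log T}$. We do not optimize the dependence on the family or the running time. The trichotomy assumes unrestricted utilities; for additive games and strong Nash stability, we determine the rate of one class only. A description of blind spots by forbidden subfamilies remains open, even for graphs.

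## A Two Standard Tools

**Concentration.** A *stream* is the sequence of reports of one agent in one coalition, or of observations of one pair. Suppose the learner uses at most $p$ streams, and put $\rho(s)=\sigma\sqrt{2\log(2pT^2)/s}$. For a family, we take $p=nm$.

The mean of the first $s$ entries of a stream errs by more than $\rho(s)$ with probability at most $1/(pT^2)$, even under adaptive sampling (see the proof of [11, Lemma D.1]). Hence all these means are accurate with probability at least $1-1/T$. Losses are bounded, so the complementary event contributes $O(1)$ to regret. In the upper bounds, we assume that all these means are accurate.

**Change of measure.** All lower bounds use the following form of a standard argument (cf. [9, Chapter 6]). It holds for any nonnegative loss.

**Lemma A.1.** *Let $u^1,\dots,u^r$ be games and let $\delta,\lambda>0$. Suppose that:*

1. *every partition has loss at least $\delta$ in some $u^j$;*
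2. *for every $\pi$ and $j$, the Kullback–Leibler divergence between the feedback from $\pi$ in $u^1$ and in $u^j$ is at most $\lambda\,\ell(\pi,u^1)$.*

*Then every learner has regret at least $\min\{T\delta/(2r),\,1/(2r^2\lambda)\}$ in one of these games.*

*Proof.* Suppose the regret in $u^1$ is at most $1/(2r^2\lambda)$. By the chain rule, the divergence between the laws of the history in $u^1$ and $u^j$ is at most $1/(2r^2)$. By Pinsker's inequality [12], their total variation distance is at most $1/(2r)$.

Let $X_j$ be the fraction of rounds with $\ell(\pi^t,u^j)\ge\delta$. Since $\sum_jX_j\ge1$, some $j$ has $\mathbb E_1X_j\ge1/r$. Then $\mathbb E_jX_j\ge1/(2r)$, and the regret in $u^j$ is at least $T\delta/(2r)$. ∎

For our noise, the divergence in condition 2 is the squared Euclidean distance between the mean feedback vectors, divided by $2\sigma^2$.

## B Proofs for Section 3

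### B.1 Proof of Lemma 3.1

Call two agents *enemies* if their mutual utility is $-33$. The positive utilities of any agent sum to at most $19$. An agent placed with an enemy therefore gains at least $14$ by leaving, so we need only consider enemy-free partitions.

A profitable deviation from such a partition is again enemy-free, since of two newly united enemies one would be a deviator with negative utility. In enemy-free coalitions of size at most two, utilities are at most $6$. The only larger enemy-free coalitions are the following.

| Coalition | Utilities of its members, in order |
|---|---|
| $123$ | $10,\ 11,\ 9$ |
| $345$ | $9+a,\ 11,\ 8+a$ |
| $156$ | $7+b,\ 8+b,\ 11$ |
| $135$ | $6+b,\ 7+a,\ 5+a+b$ |

*Partitions other than $P$ and $Q$.* There are three cases.

- Neither $123$ nor $345$ is formed. Then agent 1 has utility at most $9$, and agent 3 at most $8$. The coalition of agent 2 is a proper subset of $123$. The one or two missing agents join it, and each gains at least $1$.
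- $123$ is formed but $56$ is not. Agent 5 joins agent 6, who is alone, and gains at least $1$.
- $345$ is formed but $12$ is not. Agent 1 joins agent 2, who is alone, and gains at least $1$.

*The partition $P$.* Consider a profitable deviation. Agents 1 and 2 already have their largest enemy-free utilities, so they do not deviate. If agent 3 does not deviate either, then $123$ remains a coalition. Agents 5 and 6 then cannot gain and stay together, which leaves agent 4 no profitable move. Thus agent 3 deviates, and she gains at most $a$. Conversely, agents 3 and 5 gain $a$ and $2+a$ by joining agent 4.

*The partition $Q$.* Agents 3 and 4 cannot gain. If agent 5 does not deviate, then $345$ remains a coalition, agents 1 and 2 cannot gain, and agent 6 has no profitable move. Thus every profitable deviation includes agent 5, who gains at most $b-a$. Conversely, agents 5 and 1 gain $b-a$ and $1+b$ by joining agent 6. ∎

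### B.2 Proof of Theorem 3.2

*Lower bound.* Put $\eta=T^{-2/7}$ and $\delta=T^{-3/7}$. Apply Lemma A.1 to the solvable games $u^1=G(0,\eta)$ and $u^2=G(\delta,0)$. Condition 1 follows from Lemma 3.1. Under either feedback model:

- $P$ has divergence zero.
- $Q$ has divergence at most $\delta^2/\sigma^2$, and loss $\eta$ in $u^1$.
- Every other partition has divergence at most $3\eta^2/\sigma^2$, and loss at least $1$.

Since $\delta^2/\eta=\eta^2=T^{-4/7}$, condition 2 holds with $\lambda=3T^{-4/7}/\sigma^2$. The regret is therefore $\Omega(T^{4/7})$.

*Upper bound.* Take $p=3$, $s_1=\lceil T^{4/7}\rceil$ and $s_2=\lceil T^{6/7}\rceil$, and now put $\eta=\rho(s_1)$ and $\delta=\rho(s_2)$. Form each of the pairs $35$ and $15$ for $s_1$ rounds, obtaining estimates $\hat a,\hat b$ with error at most $\eta$.

If $\hat b-\hat a>2\eta$, then $b>a$. Solvability forces $a=0$, and the learner commits to $P$ at no loss.

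Otherwise $Q$ has loss at most $4\eta$. Form it for $s_2$ rounds, and use the observations of $v_{35}$, or the reports of agent 3, to obtain an estimate $\tilde a$ with error at most $\delta$. If $\tilde a>\delta$, then $a>0$, so $Q$ is stable and the learner commits to it. If not, it commits to $P$, whose loss is at most $2\delta$.

The total regret is $O(s_1+s_2\eta+T\delta)=O(T^{4/7}\sqrt{\log T})$. ∎

## C Proof of Theorem 4.1

We prove three upper bounds and three lower bounds. They also imply that a normal family has no blind spot, so the three cases are exclusive.

### C.1 Upper Bounds

**Normal families.** If $S$ has been formed $s\ge1$ times, let $\bar u_i(S)$ be the empirical mean plus $\rho(s)$. If it has not been formed, let $\bar u_i(S)=1$. Form a partition $\pi$ that is stable for $\bar u$, which exists by Fact 1.

Since $u\le\bar u$, we have
$$\ell(\pi,u)\le\max_i\big[\bar u_i(\pi(i))-u_i(\pi(i))\big].$$
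Charge each round with positive loss to a coalition attaining this maximum. The first charge to a coalition is at most $2$, and its $(s+1)$-st charge is at most $2\rho(s)$. By the Cauchy–Schwarz inequality, the regret is $O\big(m+\sigma\sqrt{mT\log(2nmT^2)}\big)$.

**All families.** Form each coalition for $s=\lceil T^{2/3}\rceil$ rounds, and then commit to a partition with the least empirical loss. By (1), its true loss exceeds the minimum by at most $4\rho(s)$. Both the regret and the excess regret are $O(T^{2/3}\sqrt{\log T})$.

**Families without a blind spot.** Consider Algorithm 1 on a solvable profile $u$.

*Line 3.* Each $I_i$ has length at most $4(m+1)\eta\le8m\eta$, so $\|z-u\|_\infty\le9m\eta$. By (1), each round of line 3 has loss at most $18m\eta$.

*Refinements of $z$.* If $z_i(S)<z_i(S')$, then the intervals around $\hat u_i(S)$ and $\hat u_i(S')$ are disjoint, so $\hat u_i(S')-\hat u_i(S)>4\eta$. This includes the case where one coalition is $\{i\}$. Hence every profile within $2\eta$ of $\hat u$ refines $z$.

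*Line 5.* Let $J_i$ be the union of the intervals of radius $\delta$ around the values $\tilde u_i(S)$, for visible $S\ni i$. For $w\in\mathcal P$, define $w^\flat_i(S)=\varphi_{J_i}(w_i(S))$. These profiles have three properties.

- Each is solvable, since a nondecreasing map fixing $0$ creates no new strict preference.
- They agree on visible coalitions, since $\varphi_{J_i}$ is constant on each interval of $J_i$.
- Each refines $z$, since $\|w^\flat-w\|_\infty\le2m\delta\le\eta$. Here we used $s_2\ge4m^2s_1$.

As there is no blind spot, some partition is stable for all the $w^\flat$. By (1), its loss is at most $4m\delta$ throughout $\mathcal P$. Since $u\in\mathcal P$, the partition chosen in line 5 has true loss at most $4m\delta$.

The regret is thus at most
$$2ms_1+18m^2s_2\eta+4mT\delta+O(1)=O(T^{4/7}\sqrt{\log T}).$$

### C.2 The Lower Bound for All Families

Fix $S\in\mathcal F$ and put $\delta=T^{-1/2}$. Let the members of $S$ value it at $-\delta$ in $u^1$ and at $\delta$ in $u^2$. All utilities for other members of $\mathcal F$ are $-1$. Both games are solvable.

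A partition containing $S$ has loss at least $\delta$ in $u^1$, and divergence at most $2n\delta^2/\sigma^2$. Every other partition has loss at least $\delta$ in $u^2$, and divergence zero. Lemma A.1 with $\lambda=2n\delta/\sigma^2$ gives $\Omega(\sqrt T)$.

### C.3 The Lower Bound for Non-Normal Families

**Lemma C.1 (Rings).** *A minimal non-normal family can be listed as $S_0,\dots,S_{q-1}$, with $q\ge3$ and indices modulo $q$, so that:*

1. *no agent lies in every $S_x$, and each $S_x$ meets $S_{x-1}$ but is not contained in it;*
2. *for every set $K$ of pairwise disjoint members, some $S_x$ is disjoint from every member of $K\setminus\{S_{x-1}\}$.*

*Proof.* Suppose first that the Helly property fails. By minimality, all members intersect pairwise and have no common agent, while every proper subfamily has one. Thus $q\ge3$. List the members in any order. Some agent lies in all members except $S_{x-1}$, which gives property 1. The set $K$ is empty or equals some $\{S_y\}$, and in the latter case we take $x=y+1$.

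Otherwise the intersection graph is minimal imperfect, and Fact 2 applies with $q=2h+1\ge5$. Some two members are disjoint, so no agent lies in all of them.

If the graph is a cycle, list the members along it. Then $S_{x+1}$ meets $S_x$ and misses $S_{x-1}$, which gives property 1. Since $q$ is odd, $K$ omits two consecutive members $S_x,S_{x+1}$, and this $x$ satisfies property 2.

If the graph is the complement of a cycle, list the members so that $S_x$ and $S_y$ are disjoint exactly when $y-x\equiv\pm h$. This is possible because $h$ and $q$ are coprime. Consecutive members meet, and $S_{x-1+h}$ meets $S_x$ and misses $S_{x-1}$, which gives property 1. Finally, $K\subseteq\{S_y,S_{y+h}\}$ for some $y$. The index $x=y+h+1\equiv y-h$ satisfies property 2. ∎

**Construction.** Let $\mathcal F$ be non-normal, and list a minimal non-normal subfamily as in the lemma. Give utility $-1$ to all members of every other coalition of $\mathcal F$.

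For $i\in S_x$, set $u_i(S_x)=d/q$, where $d$ is the least positive integer with $i\notin S_{x-d}$. Thus an agent in $S_x\cap S_{x-1}$ prefers $S_x$ by $1/q$, and an agent in $S_x\setminus S_{x-1}$ values $S_x$ at $1/q$.

Choose $i_0\in S_0\setminus S_{-1}$ and $i_1\in S_1\setminus S_0$. For $a,b\in[0,1/q]$, let $U(a,b)$ be the profile obtained by lowering $u_{i_0}(S_0)$ to $a$ and $u_{i_1}(S_1)$ to $b$.

*Solvability.* The profile $U(0,b)$ is solvable. Indeed, the ring without $S_0$ is normal, so it has a stable partition. All utilities in this partition are nonnegative. Each omitted coalition has a member with utility at most zero, and so cannot block. Likewise, $U(a,0)$ is solvable.

*Losses.* A partition using a member of $\mathcal F$ outside the ring has loss at least $1$. For any other partition $\pi$, let $K$ be its set of non-singleton coalitions, and take $x$ from property 2. Every member of $S_x$ is alone or in $S_{x-1}$ under $\pi$. Considering the coalition $S_x$ gives
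$$\ell(\pi,U(a,b))\ \ge\ \begin{cases}a&\text{if }x=0,\\ b&\text{if }x=1,\\ 1/q&\text{otherwise.}\end{cases}\tag{2}$$
If $S_0\in\pi$, then $x\ne0$. If $S_1\in\pi$, then $x\ne1$, and also $x\neq 0$, because $S_1$ meets $S_0$ and differs from $S_{-1}$.

**Change of measure.** Put $\eta=T^{-2/7}$ and $\delta=T^{-3/7}$, with $T$ large enough that $\eta\le1/q$. Take $u^1=U(0,\eta)$ and $u^2=U(\delta,0)$. Condition 1 of Lemma A.1 follows from (2). For condition 2:

- A partition containing $S_1$ has divergence $\eta^2/(2\sigma^2)$, and loss at least $1/q$ in $u^1$.
- A partition containing $S_0$ has divergence $\delta^2/(2\sigma^2)$, and loss at least $\eta$ in $u^1$.
- Every other partition has divergence zero.

We may thus take $\lambda=qT^{-4/7}/\sigma^2$, and the regret is $\Omega(T^{4/7})$.

### C.4 The Lower Bound at a Blind Spot

Let $z$ and $\mathcal W=\{w^1,\dots,w^r\}$ be a blind spot, scaled to have entries in $[-1/2,1/2]$. Let $\gamma>0$ be the smallest positive difference between two utilities of one agent in one of these profiles, including her singleton utility.

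Put $\delta=T^{-1/3}$ and $u^j=z+\delta w^j$. Since $w^j$ refines $z$, the profiles $u^j$ and $w^j$ induce the same preferences, so $u^j$ is solvable.

Every partition is blocked under some $w^j$. The blocking agents gain at least $\gamma$ under $w^j$ and at least $0$ under $z$, so the loss in $u^j$ is at least $\gamma\delta$.

A partition without hidden coalitions has the same feedback in all the $u^j$. A partition with a hidden coalition is blocked under $z$, so its loss in $u^1$ is at least $\gamma$. Its divergence is at most $n\delta^2/(2\sigma^2)$. Lemma A.1, with threshold $\gamma\delta$ and $\lambda=n\delta^2/(2\sigma^2\gamma)$, gives $\Omega(T^{2/3})$. ∎

## D Proofs of Theorem 4.2 and Proposition 4.3

A single pair is a normal family. Odd cycles and the complete graph on four agents are not bipartite, and so are not normal. For Theorem 4.2, it remains to decide which families have blind spots.

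We identify a partition with its set of non-singleton coalitions, and write $z_i(M)$ for the utility of $i$ in the partition $M$. If $w$ refines $z$, a weak preference under $w$ is also a weak preference under $z$.

### D.1 Odd Cycles Have No Blind Spot

Suppose $(z,\mathcal W)$ is a blind spot with $\mathcal W$ finite. Let $\bar w$ be the coordinatewise maximum of $\mathcal W$, which also refines $z$. By (R), a partition stable for $\bar w$ uses only visible edges, and would then be stable for every $w\in\mathcal W$. Hence $\bar w$ is not solvable.

All utilities for edges under $\bar w$ are positive; otherwise we could delete an edge and apply Fact 1 to the remaining path. No edge is a weakly best choice of both its members; otherwise we could form it and apply Fact 1 to the edges disjoint from it.

There are as many agents as edges, so each agent has exactly one best edge, and these edges are distinct. We can therefore list the edges as $S_0,\dots,S_{q-1}$ so that the agent in $S_x\cap S_{x+1}$ strictly prefers $S_{x+1}$ under $\bar w$. The partition
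$$K_x=\{S_{x+2},S_{x+4},\dots,S_{x+q-1}\}$$
is then blocked under $\bar w$ by $S_x$ and by nothing else.

Let $M$ be stable for some $w\in\mathcal W$, and choose $x$ with $S_x,S_{x+1}\notin M$. Some $i\in S_x$ has $w_i(S_x)\le w_i(M)$. This agent is either alone in $M$, or has the same coalition in $M$ and $K_x$. All entries of $z$ are nonnegative, because those of $\bar w$ are. Hence $z_i(S_x)\le z_i(M)\le z_i(K_x)$, and $K_x$ is stable for $z$.

The edges of $K_x$ are therefore visible, so $w=\bar w$ on them. It follows that $w_i(S_x)\le w_i(K_x)$, and that $K_x$ is stable for $w$. Moreover, $S_x$ is hidden, since it blocks $K_x$ under $\bar w$ but not under $w$.

As $\mathcal W$ has no common stable partition, two distinct indices $x,y$ arise in this way. Since $q$ is odd, either $S_y\in K_x$ or $S_x\in K_y$. A hidden edge is then visible, a contradiction. ∎

### D.2 Four Roommates Have No Blind Spot

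The six edges split into three perfect matchings, which we call *classes*. Every partition is contained in a class, and edges from different classes share an agent. A stable partition stays stable if we add an edge joining two unmatched agents who both value it nonnegatively.

Suppose $(z,\mathcal W)$ is a blind spot. For each class $c$, let $M_c$ consist of the visible edges of $c$ whose two utilities, common to all of $\mathcal W$, are nonnegative. By (R) and the preceding observation, each $w\in\mathcal W$ has a stable partition of the form $M_c$.

There is no common stable partition. Hence there are distinct classes $c,c'$ such that each of $M_c$ and $M_{c'}$ is stable for one member of $\mathcal W$ and blocked under another. Both are stable for $z$. Let $E$ and $E'$ be their respective blocking coalitions. These are hidden edges, because singletons and visible edges block under all members of $\mathcal W$ or under none. We have
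$$z_i(E)\ge z_i(M_c)\ge0\quad(i\in E),\qquad z_i(E')\ge z_i(M_{c'})\ge0\quad(i\in E').$$

If $E$ or $E'$ lay in $c$ or $c'$, we could add it to $M_c$ or $M_{c'}$ and preserve stability for $z$. So both lie in the third class. Let $K$ consist of the edges of that class whose two $z$-utilities are nonnegative.

Since $K$ contains $E$ and $E'$, it is blocked under $z$. The blocking coalition $H$ has positive utility for all its members and is not in $K$. It is therefore an edge of $c$ or $c'$, and by symmetry we may assume $c$.

The agent $i\in H\cap E$ has $z_i(H)>z_i(E)\ge z_i(M_c)$, so $H\notin M_c$. Both members of $H$ are then alone in $M_c$, and $H$ blocks $M_c$ under $z$. This is a contradiction. ∎

### D.3 Blind Spots in the Remaining Cases

We give two examples. Each extends to any larger family by assigning utility $-1$ to all additional coalitions. The first covers $k\ge3$, and the second covers $k=2$ with $n\ge5$.

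*Three agents.* Define $z$ as follows.

- Agent 1 values $12,\ 13,\ 123$ at $3,\ 2,\ 1$.
- Agent 2 values $123,\ 23,\ 12$ at $3,\ 2,\ 1$.
- Agent 3 values $13,\ 123,\ 23$ at $1,\ 1,\ 0$.

The coalition $12$ blocks both $\{13\}$ and the partition into singletons, and $13$ blocks $\{23\}$. The partitions $\{12\}$ and $\{123\}$ are stable. Thus $13$ and $23$ are hidden.

Raising $z_3(23)$ to $1/2$ leaves only $\{123\}$ stable. Raising $z_3(13)$ to $3/2$ instead leaves only $\{12\}$ stable. These two refinements form a blind spot.

*Five roommates.* Define $z$ as follows.

- Agent 1 values $12,\ 15,\ 14$ at $3,\ 2,\ 1$.
- Agent 2 values $23,\ 25,\ 12$ at $3,\ 2,\ 1$.
- Agent 3 values $34,\ 23$ at $2,\ 1$.
- Agent 4 values $14,\ 34$ at $2,\ 1$.
- Agent 5 values both $15$ and $25$ at $0$.

Consider a stable partition. If it omits $34$, then agents 3 and 4 must both be matched, since otherwise $23$ or $34$ blocks. It is then $\{14,23\}$. If it contains $34$, then agents 1 and 2 must both be matched, since otherwise $14$ or $12$ blocks. It is then $\{12,34\}$. Both partitions are stable, so $15$ and $25$ are the hidden edges.

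Raising $z_5(15)$ to $1/2$ leaves only $\{12,34\}$ stable. Raising $z_5(25)$ to $1/2$ instead leaves only $\{14,23\}$ stable. This is a blind spot, and Theorem 4.2 follows. ∎

### D.4 Proof of Proposition 4.3

On a normal family, the two notions of regret coincide by Fact 1. For other families, the upper bound was shown in Appendix C.1.

For the lower bound, use the profiles of Appendix C.3. Put $\delta=T^{-1/3}$, with $T$ large enough that $2\delta\le1/q$, and take $u^1=U(\delta,0)$ and $u^2=U(\delta,2\delta)$.

The minimum loss in $u^1$ is zero. The minimum loss in $u^2$ is at most $\delta$, since $u^2$ is obtained from the solvable profile $U(0,2\delta)$ by raising one utility by $\delta$. By (2), a partition with $x=1$ has excess loss at least $\delta$ in $u^2$. Every other partition has excess loss at least $\delta$ in $u^1$.

Only partitions containing $S_1$ distinguish the two games. They have divergence $2\delta^2/\sigma^2$, and excess loss at least $1/q$ in $u^1$. Applying Lemma A.1 to the excess loss with $\lambda=2q\delta^2/\sigma^2$ gives $\Omega(T^{2/3})$. ∎
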